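# Three Decoders, One Estimate: A Short Proof for the Multiple Access Channel with Feedback and Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the decode-forward theorem of Ong and Motani for the three-node discrete memoryless multiple access channel with feedback and correlated sources (MACFCS). The proof covers arbitrarily correlated memoryless sources and needs only three of the theorem's nine inequalities. It uses neither binning nor typical sets, and a single estimate handles all three decoders. We also show that the compress-forward theorem of the same paper is false as stated.

## 1 Introduction

Two sensors observe correlated data and must deliver them to one sink. Each sensor overhears the channel while it transmits, so the two can learn each other's data and then cooperate. Ong and Motani [1] call this model the *multiple access channel with feedback and correlated sources* (MACFCS). Their main result, Theorem 1 of [1], gives sufficient conditions for reliable transmission by such cooperation.

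Correlated sources on a multiple access channel without feedback were treated by Slepian and Wolf [2] and by Cover *et al.* [3]. For independent messages, Cover and Leung [4] exploited feedback through block Markov superposition coding. Carleial [5] and Willems [6] allowed a different output at each node, and Willems introduced backward decoding. Ong and Motani continued their study of the combined model in [7] and [8].

In the three-node discrete memoryless MACFCS, all alphabets are finite. The source pairs are i.i.d. with law $p(s_1,s_2)$, and the channel is memoryless with law $p^*(y_1,y_2,y_3|x_1,x_2)$. A code of length $N$ carries $N$ source pairs in $N$ channel uses. Node $r\in\{1,2\}$ chooses each input $x_r$ as a function of its own source sequence and its past outputs $y_r$. Node 3, the destination, estimates both source sequences from its $N$ outputs $y_3$. The sources can be *reliably transmitted* if there are codes whose error probability tends to zero as $N\to\infty$. Logarithms are to base 2.

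### 1.1 Earlier Arguments

The proof outlined in [1] and [7] first compresses the sources into three indices and builds five families of codewords. The destination intersects lists obtained from two consecutive blocks, which leads to seven error patterns. The source nodes contribute two more. The argument is written for sources made of independent common and private parts, and the extension to arbitrary correlation is asserted.

One cannot shorten this simply by following Slepian–Wolf compression with a channel code in which each node decodes the other's message. The two messages would have total rate at least $H(S_1,S_2)$. The hypotheses guarantee only that the links between the two nodes carry a total of $H(S_1|S_2)+H(S_2|S_1)$.

The closest techniques that we know of concern relay networks. Gündüz *et al.* [9] give two decode-forward schemes for a single source, one with sliding-window decoding and no binning, and one with backward decoding and binning. Murin *et al.* [10] combine binning and backward decoding for two correlated sources and a separate relay.

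### 1.2 The Present Argument

We let each channel block carry three uncompressed pieces: the previous block of source pairs, the new block of node 1, and the new block of node 2. The source nodes work forward in time and the destination works backward. Then *every node knows two of the pieces and lacks the third*. The three decoding problems become instances of one problem, which Markov's inequality and the weak law of large numbers settle. There is no source code, no intermediate rate, and no enumeration of partial errors. The destination does wait until the end of the transmission, but the theorem places no restriction on delay.

The ingredients are known. The superposition structure comes from [4] and backward decoding from [6]. Codewords are indexed directly by source sequences in [3], and Tuncel [11] showed that this can replace binning when receivers have side information. Random-coding bounds for maximum a posteriori source-channel decoding are given by Tauste Campo *et al.* [12]. Averaging the total score of the wrong candidates is close to the method of Yassaee *et al.* [13]. Our contribution is to arrange these ideas so that the whole theorem rests on one estimate.

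## 2 Full Decoding at Sources

### 2.1 An Achievable Rate Region

**Theorem 1** *In a three-node discrete memoryless MACFCS with any source law $p(s_1,s_2)$, the sources can be reliably transmitted if*

$$H(S_2|S_1)<I(X_2;Y_1|W,X_1),\tag{1a}$$

$$H(S_1|S_2)<I(X_1;Y_2|W,X_2),\tag{1b}$$

$$H(S_1,S_2)<I(X_1,X_2;Y_3),\tag{1c}$$

*for some finite-valued $W$ and some law $p(w)p(x_1|w)p(x_2|w)p^*(y_1,y_2,y_3|x_1,x_2)$.*

**Corollary 1 (Theorem 1 of [1])** *Let $W=(W_0,W_1,W_2)$ have independent components, with the joint law otherwise as above. The sources can be reliably transmitted if*

$$H(S_1|S_2)<\min\big[I(X_1;Y_2|W,X_2),\ I(W_1;Y_3|W_0,W_2)+I(X_1;Y_3|W,X_2)\big],\tag{2a}$$

$$H(S_2|S_1)<\min\big[I(X_2;Y_1|W,X_1),\ I(W_2;Y_3|W_0,W_1)+I(X_2;Y_3|W,X_1)\big],\tag{2b}$$

$$I(S_1;S_2)<I(W_0;Y_3|W_1,W_2),\tag{2c}$$

$$H(S_1)<I(W_0,W_1;Y_3|W_2)+I(X_1;Y_3|W,X_2),\tag{2d}$$

$$H(S_2)<I(W_0,W_2;Y_3|W_1)+I(X_2;Y_3|W,X_1),\tag{2e}$$

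$$H(S_1|S_2)+H(S_2|S_1)<I(W_1,W_2;Y_3|W_0)+I(X_1,X_2;Y_3|W),\tag{2f}$$

$$H(S_1,S_2)<I(X_1,X_2;Y_3).\tag{2g}$$

The corollary is immediate, because (2a), (2b) and (2g) contain (1a)–(1c). The version in [7] with a time-sharing variable $Q$ also follows: include $Q$ in $W$ and use $I(X_1,X_2;Y_3|Q)\le I(X_1,X_2;Y_3)$.

Sections 2.2 and 2.3 contain the complete proof of Theorem 1.

### 2.2 Encoding and Decoding

Bold letters denote sequences, and $p$ applied to sequences denotes the product of the corresponding single-letter laws. We write $X=(X_1,X_2)$.

Fix an integer $B\ge1$ so large that (1a)–(1c) remain true when their left sides are multiplied by $1+1/B$. Given $N$, put
$$k=\lceil N/B\rceil,\qquad n=\lfloor N/(B+1)\rfloor,$$
so that $k/n\to1+1/B$. We use $B+1$ channel blocks of length $n$ and ignore any remaining channel uses.

Pad the $N$ source pairs with independent dummy pairs of the same law, $k$ in front and $(B+1)k-N$ behind. The dummy pairs are part of the code and are known to all nodes. Cut the padded sequence into i.i.d. blocks of length $k$,
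$$\mathbf T_b=(\mathbf S_{1,b},\mathbf S_{2,b}),\qquad b=0,\dots,B+1.$$
Since $Bk\ge N$, every node knows $\mathbf T_0$ and $\mathbf T_{B+1}$.

**Codebook.** One random codebook, independent of the sources and the dummy pairs, serves all blocks.

1. For each $\mathbf t\in\mathcal S_1^k\times\mathcal S_2^k$, independently draw a word $\mathbf w(\mathbf t)$ of length $n$ from $p(\mathbf w)$.
2. Given these words, for each $r\in\{1,2\}$, each $\mathbf t$ and each $\mathbf s_r\in\mathcal S_r^k$, independently draw $\mathbf x_r(\mathbf t,\mathbf s_r)$ from $p(\mathbf x_r|\mathbf w(\mathbf t))$.

**Encoding.** In channel block $b=1,\dots,B+1$, node $r$ sends $\mathbf x_r(\mathbf T_{b-1},\mathbf S_{r,b})$, using its own estimate of $\mathbf T_{b-1}$.

**Decoding.** To decode block $b$, a node treats two of the three pieces as known and looks for the third.

| Node | Known pieces $\mathbf K$ | Missing piece $\mathbf A$ | Prior $\pi(\mathbf a)$ |
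|---|---|---|---|
| 1 | $\mathbf T_{b-1},\ \mathbf S_{1,b}$ | $\mathbf S_{2,b}$ | $p(\mathbf a\mid\mathbf S_{1,b})$ |
| 2 | $\mathbf T_{b-1},\ \mathbf S_{2,b}$ | $\mathbf S_{1,b}$ | $p(\mathbf a\mid\mathbf S_{2,b})$ |
| 3 | $\mathbf S_{1,b},\ \mathbf S_{2,b}$ | $\mathbf T_{b-1}$ | $p(\mathbf a)$ |

Let $\mathbf Y$ be the node's output in block $b$. Let $\mathbf x(\mathbf a)$ be the pair of codewords determined by $\mathbf K$ when the missing piece equals $\mathbf a$. The node chooses the $\mathbf a$ that maximizes the score
$$\pi(\mathbf a)\,p(\mathbf Y|\mathbf x(\mathbf a)),\tag{3}$$
breaking ties in a fixed order. Earlier estimates supply the parts of $\mathbf K$ that the node has not observed:

1. Nodes 1 and 2 start from $\mathbf T_0$ and decode after each block. This gives each of them an estimate of $\mathbf T_b$ in time for block $b+1$.
2. Node 3 starts from $\mathbf T_{B+1}$ and decodes blocks $B+1,B,\dots,2$. This gives estimates of $\mathbf T_B,\dots,\mathbf T_1$.

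### 2.3 Probability of Error

**Reduction to one decision.** Write the channel outputs as a function of the inputs and of i.i.d. noise. Consider an *ideal run* with the same sources, code and noise, in which true values replace all estimates used for encoding or in $\mathbf K$.

Suppose every decision in the ideal run is correct. By forward induction on $b$, the real run has the same channel inputs and outputs. By backward induction, the real destination then recovers every source block. There are at most $3(B+1)$ decisions and $B$ is fixed. By the union bound, it suffices to show that each decision in the ideal run has vanishing error probability. No independence between channel blocks is needed.

**The estimate.** Fix a block $b$ and a node in the ideal run, and let $Y$ be that node's single-letter output. Define $Z$ and $h$ as follows.

| Node | $Z$ | $h$ | $I(X;Y\mid Z)$ |
|---|---|---|---|
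| 1 | $(W,X_1)$ | $H(S_2\mid S_1)$ | $I(X_2;Y_1\mid W,X_1)$ |
| 2 | $(W,X_2)$ | $H(S_1\mid S_2)$ | $I(X_1;Y_2\mid W,X_2)$ |
| 3 | constant | $H(S_1,S_2)$ | $I(X_1,X_2;Y_3)$ |

Correspondingly, let $\mathbf Z=\big(\mathbf w(\mathbf T_{b-1}),\mathbf x_r(\mathbf T_{b-1},\mathbf S_{r,b})\big)$ for node $r\in\{1,2\}$, and let $\mathbf Z$ be constant for node 3. The codebook has the following property.

> Given $(\mathbf K,\mathbf A,\mathbf Z)$, the pairs $\mathbf x(\mathbf a)$ are independent, each with law $p(\mathbf x|\mathbf Z)$.

For a source node, its own codeword is the same in every pair and is part of $\mathbf Z$. The other node's codewords are independent draws given $\mathbf w(\mathbf T_{b-1})$, and they have the stated law because $X_1$ and $X_2$ are independent given $W$. For node 3, different candidates use independent parts of the codebook, each with its own $\mathbf w(\mathbf a)$. Each pair then has law $\sum_{\mathbf w}p(\mathbf w)p(\mathbf x_1|\mathbf w)p(\mathbf x_2|\mathbf w)=p(\mathbf x)$.

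The output $\mathbf Y$ is produced from the transmitted pair $\mathbf X=\mathbf x(\mathbf A)$ by independent noise. Hence, given $F=(\mathbf K,\mathbf A,\mathbf Z,\mathbf X,\mathbf Y)$, each pair $\mathbf x(\mathbf a)$ with $\mathbf a\ne\mathbf A$ still has law $p(\mathbf x|\mathbf Z)$. Since $\pi$ sums to one and $Z\to X\to Y$ is a Markov chain, the total score of the wrong candidates satisfies
$$\mathbb E\Big[\sum_{\mathbf a\ne\mathbf A}\pi(\mathbf a)\,p(\mathbf Y|\mathbf x(\mathbf a))\ \Big|\ F\Big]\le\sum_{\mathbf x}p(\mathbf x|\mathbf Z)\,p(\mathbf Y|\mathbf x)=p(\mathbf Y|\mathbf Z).\tag{4}$$

An error requires this total to reach the true score $\pi(\mathbf A)p(\mathbf Y|\mathbf X)$, which is determined by $F$ and is almost surely positive. Markov's inequality, applied given $F$, yields
$$\Pr(\text{error})\le\mathbb E\big[\min\{1,\rho\}\big],\qquad \rho=\frac{p(\mathbf Y|\mathbf Z)}{\pi(\mathbf A)\,p(\mathbf Y|\mathbf X)}.\tag{5}$$

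Now $-\log\pi(\mathbf A)$ is a sum of $k$ i.i.d. terms with mean $h$. Also, $(\mathbf Z,\mathbf X,\mathbf Y)$ consists of $n$ i.i.d. copies of $(Z,X,Y)$, so $\log[p(\mathbf Y|\mathbf X)/p(\mathbf Y|\mathbf Z)]$ is a sum of $n$ i.i.d. terms with mean $I(X;Y|Z)$. By the weak law of large numbers and the choice of $B$,
$$\frac1n\log\rho\ \longrightarrow\ \Big(1+\frac1B\Big)h-I(X;Y|Z)<0\qquad\text{in probability}.\tag{6}$$
Thus $\rho\to0$ in probability, and the bound in (5) tends to zero.

The destination's error probability, averaged over the codebook and the dummy pairs, therefore tends to zero. These are independent of the real sources and the noise, so for each $N$ some fixed choice of them does at least as well as the average. This proves Theorem 1. ∎

### 2.4 Comparison of the Two Regions

The six omitted inequalities do restrict the region, even after the auxiliary variables are optimized. Let $S_1$ and $S_2$ be uniform bits that differ with probability $0.1$, so that $\eta=H(S_1|S_2)=H(S_2|S_1)\approx0.469$. Take binary inputs and $Y_3=(X_1,X_2)$. Let each source node see the other's input through an erasure channel with erasure probability $1/2$.

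With $W$ constant and uniform inputs, (1a)–(1c) read $\eta<1/2$ and $1+\eta<2$, which hold. On the other hand, (2a) and (2b) force $H(X_r|W)>2\eta$ for $r=1,2$. Then
$$I(W_0;Y_3|W_1,W_2)\le I(W;X_1,X_2)<2-4\eta<1-\eta=I(S_1;S_2),$$
which contradicts (2c). So Theorem 1 is strictly stronger than Corollary 1.

## 3 Full Decoding at Destination

The other theorem of [1], Theorem 2 there, concerns compress-forward. It cannot be proved in its stated form, as we now show. Section 2 does not depend on this section.

That theorem considers laws
$$p(u_1)p(x_1|u_1)p(u_2)p(x_2|u_2)\,p^*(y_1,y_2,y_3|x_1,x_2)\,p(\tilde y_1|y_1,x_1)p(\tilde y_2|y_2,x_2)$$
under which $\tilde Y_1$ and $\tilde Y_2$ are independent. For constant $U_1$ and $U_2$, it asserts reliable transmission whenever
$$\begin{aligned}
H(S_1|S_2)&<I(X_1;\tilde Y_2,Y_3|X_2), & I(\tilde Y_1;Y_1|X_1)&<I(\tilde Y_1;Y_3|\tilde Y_2),\\
H(S_2|S_1)&<I(X_2;\tilde Y_1,Y_3|X_1), & I(\tilde Y_2;Y_2|X_2)&<I(\tilde Y_2;Y_3|\tilde Y_1),\\
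H(S_1,S_2)&<I(X_1,X_2;\tilde Y_1,\tilde Y_2,Y_3), & \quad I(\tilde Y_1;Y_1|X_1)+I(\tilde Y_2;Y_2|X_2)&<I(\tilde Y_1,\tilde Y_2;Y_3).
\end{aligned}$$

Take the binary channel $Y_3=X_1\oplus X_2$ with $Y_1$ and $Y_2$ constant. Choose independent uniform inputs and $\tilde Y_r=X_r$. Each condition in the right column reads $0<1$, and the three bounds in the left column are $1$, $1$ and $2$. Independent Bernoulli$(1/4)$ sources, each of entropy about $0.811$, satisfy all six conditions.

However, the destination receives only $N$ bits. For any code with error probability $P_e$, Fano's inequality gives
$$1.62\,N\le NH(S_1,S_2)\le N+1+2NP_e,$$
so $P_e$ cannot tend to zero. The gap in the argument of [1] is that the quantization word $\tilde{\mathbf y}_1(v|j,p)$ depends on the message $j$. Recovering the index $v$ does not reveal that word while $j$ is still unknown.

## 4 Conclusion

On the three-node discrete memoryless MACFCS, decode-forward can be organized so that each node lacks exactly one of the three pieces carried by a block. One estimate then proves the main theorem of Ong and Motani for arbitrarily correlated memoryless sources, with six of its nine inequalities removed.
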